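# How Much Gaussianity Is Needed to Elicit a Signal and a Posterior Mean?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Schoenebeck, Tao and Yu elicit unverifiable data in $\mathbb R^d$ by asking each agent for her signal and her posterior mean. They assume that the prior and the noise are both Gaussian. We study how far these assumptions can be removed. Throughout, signals have positive densities and finite variance, and the posterior mean is an injective, locally Lipschitz function of the signal. We prove the following about strict truthfulness.

- Either Gaussian assumption can be dropped. Two agents suffice if the designer knows which distribution is Gaussian and has some bound on its condition number. When $d=1$, both assumptions can be dropped.
- With Gaussian noise, $d+4$ agents suffice for an arbitrary prior and a completely unknown covariance. This follows from a mechanism for general smooth exponential families.
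- When $d\ge2$, the two assumptions cannot be relaxed together. Round one coordinate of a Gaussian prior to a grid of width $\varepsilon$, and allow noise within total variation distance $\varepsilon$ of a Gaussian. Then no mechanism with these two reports and finite expected payments is strictly truthful, for any number of agents.

We also give a mechanism for linear regression with Gaussian noise and a non-Gaussian prior, in which each agent reports three numbers.

## 1 Introduction

A designer who buys measurements that she cannot check must pay by comparing reports with one another. Kong, Schoenebeck, Tao and Yu [6] show that asking for the measurements alone fails under an unknown Gaussian prior, because a shift in an agent's signal can be offset by a shift in the prior. Their remedy is to ask for a posterior mean as well. This question is attractive because the answer is one point, while most detail-free mechanisms request a whole distribution.

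Their *disagreement mechanism* depends on the posterior mean being an affine function of the signal. It recovers this function from $d+1$ peers and penalizes an agent whose report is off its graph. For a general prior the function has infinitely many parameters, so finitely many peers cannot determine it. Priors beyond the Gaussian, and exponential families in particular, are left open in [6].

We look for mechanisms with the following properties.

**Strictly truthful:** If her peers are honest, an agent's honest report is her only best response.

**Detail-free:** One payment rule serves a whole class of models.

**Small group:** The number of agents does not depend on the prior.

**Two points:** There is one round, in which each agent reports a signal and a posterior mean.

**Our Contributions** We give two mechanisms and a lower bound.

**Angle mechanism.** If either the prior or the noise is Gaussian, any two honest reports satisfy a monotonicity inequality. Every report off the graph violates it with positive probability.

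**Point evaluation mechanism.** If signals come from an exponential family, finitely many peers give an exactly unbiased estimate of a positive multiple of a report's truncated distance from the graph. The graph itself is never learned.

**Impossibility.** In two or more dimensions, arbitrarily small perturbations of the prior and the noise together defeat every two-point mechanism.

The table lists the results, all for regular models (Definition 2.2).

| Prior | Noise | Also known to the designer | Agents |
|---|---|---|---|
| any, $d=1$ | any | nothing | 2 |
| any | Gaussian | a bound on its condition number | 2 |
| Gaussian | any | a bound on its condition number | 2 |
| any | Gaussian | nothing | $d+4$ |
| rounded Gaussian, $d\ge2$ | nearly Gaussian | the prior | impossible |

For comparison, [6] uses $3d+3$ agents and one further scalar report in the fully Gaussian model, and obtains the stronger property of informed truthfulness. With one further scalar we obtain that property too, using $6$ agents in the first three rows and $3d+9$ in the fourth.

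**Structure of the paper** Section 2 gives the model. Sections 3 and 4 present the mechanisms, Section 5 the impossibility results, and Section 6 the application to regression. One longer proof is in the appendix.

### 1.1 Related work

**Peer prediction** Miller, Resnick and Zeckhauser [7] elicit signals under a known prior. Prelec [9] dispenses with this knowledge by collecting forecasts from a large population. Radanovic and Faltings [10] and Kong and Schoenebeck [5] handle small groups by combining a prediction score with a penalty for inconsistency. Both [6] and our mechanisms follow this pattern.

**Continuous signal space** Apart from [6], the closest work is [10]. It treats continuous signals under restrictions on the prior and asks for full forecast distributions. Zhang and Chen [13] and Schoenebeck and Yu [12] allow very general priors, but they also use full forecasts, and they pass one agent's report to another. Chen, Shen and Zheng [1] elicit data when the designer knows the prior. Frongillo, Chen and Kash [3] study conjugate priors when the designer has a sample of her own. Frongillo, Kash and Monroe [4] study coarse reports of real-valued signals.

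**Statistical tools** Proposition 2.3 is a standard companion of Tweedie's formula [2]. The angle test adapts the classical argument that a continuous monotone map is maximal monotone [8]. The point evaluation mechanism combines two known ideas: removing a parameter by means of a sufficient statistic, and removing bias by telescoping over scales [11].

## 2 Preliminaries

There are $n$ agents. Signals lie in an open set $\Omega\subseteq\mathbb R^d$, which is $\mathbb R^d$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and $e_1$ for the first coordinate vector. The standard Gaussian densities on $\mathbb R$ and $\mathbb R^d$ are $\varphi$ and $\varphi_d$.

### 2.1 Prior and Posterior

**Definition 2.1.** In a *model* $P$, a state is drawn from a prior. Given the state, the signals $s_1,\dots,s_n$ are i.i.d. with a density that is positive on $\Omega$. The model is *additive* if the state is a point $\mu\in\mathbb R^d$ and $s_i=\mu+z_i$, where the *noise* vectors $z_i$ are i.i.d., have mean zero, and are independent of $\mu$.

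The agents know $P$, and the designer knows only a class containing $P$. The *posterior mean* is
$$t(s)=\mathbb E[s_j\mid s_i=s],\qquad j\neq i.$$
In an additive model it equals $\mathbb E[\mu\mid s_i=s]$.

**Definition 2.2.** A model is *regular* if:

1. Bayes' rule defines a posterior at every signal;
2. $s_j$ has a finite second moment, both a priori and given any value of $s_i$;
3. $t$ is injective and locally Lipschitz.

Injectivity is the counterpart, for means, of the usual stochastic relevance assumption.

**Proposition 2.3.** *Let $S=X+N$, where $N\sim\mathcal N(m,\Sigma)$ is independent of $X$ and $\Sigma$ is positive definite. Then $e(s)=\mathbb E[X\mid S=s]$ is real analytic and*
$$(s-s')^\top\Sigma^{-1}\bigl(e(s)-e(s')\bigr)\ge0. \tag{1}$$
*The inequality is strict for $s\ne s'$ unless $X$ is confined to a hyperplane. If $\mathbb E|X|^2<\infty$, then $\|De(s)\|=O(1+|s|^2)$.*

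*Proof.* The posterior is the law of $X$ reweighted by $e^{-q}$, where $q=\frac12(s-m-X)^\top\Sigma^{-1}(s-m-X)$. So $e$ is a ratio of everywhere convergent Laplace transforms, and differentiation gives
$$De(s)=\operatorname{Cov}(X\mid S=s)\,\Sigma^{-1}.$$
Integrating along the segment from $s'$ to $s$ proves (1) and the strictness claim. Since the weight $e^{-q}$ decreases in $q$, the posterior mean of $q$ is at most its prior mean, which is $O(1+|s|^2)$. This bounds the covariance. ∎

Thus an additive model with Gaussian noise is regular whenever its prior has finite variance and is not confined to a hyperplane. The prior may be discrete or multimodal.

### 2.2 Mechanism Design Goals

**Definition 2.4.** A *two-point mechanism* collects a report $r_i=(x_i,y_i)\in\Omega\times\mathbb R^d$ from each agent and pays her a Borel function $M_i(r_1,\dots,r_n)$. The truthful report is $(s_i,t(s_i))$.

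When the peers are truthful, write
$$U_i(r\mid P,s)=\mathbb E[M_i(r,r_{-i})\mid s_i=s].$$

**Definition 2.5.** A mechanism is *strictly truthful* on a class of models if, for every $P$ in the class, every $i$ and every $s$, all the expectations $U_i(r\mid P,s)$ converge absolutely and the truthful report is their unique maximizer. It is *weakly truthful* if this holds for almost every $s$, without uniqueness.

Our mechanisms meet the strict definition, and our lower bounds assume only the weak one. Truthful reports contain the signals, so the designer can compute any estimator from them.

## 3 The Angle Mechanism

In this section we show that one Gaussian is enough. The *condition number* of a Gaussian is the ratio of the largest to the smallest eigenvalue of its covariance.

**Theorem 3.1.** *Fix $L\ge1$, and consider regular models of three kinds:*

*(a) any model with $d=1$;*

*(b) additive models whose noise is Gaussian with condition number at most $L$;*

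*(c) additive models whose prior is Gaussian with condition number at most $L$.*

*For $n\ge2$, Algorithm 1 with $\mathcal C=\{1\}$ is strictly truthful on (a) and (b), and with $\mathcal C=\{2\}$ it is strictly truthful on (c). For $n\ge3$, with $\mathcal C=\{1,2\}$, it is strictly truthful on all three kinds at once.*

> **Algorithm 1** The angle mechanism, with tests $\mathcal C\subseteq\{1,2\}$ and $\gamma=\frac{L-1}{L+1}$
>
> 1. Collect $r_i=(x_i,y_i)$. Put $w_1(r_i)=y_i$ and $w_2(r_i)=x_i-y_i$.
> 2. Fix a peer $j\neq i$. The *prediction score* is $\mathrm{PS}_i=-|y_i-x_j|^2$.
> 3. A peer $k$ *objects to $i$ under test $c$* if
> $$\langle x_i-x_k,\ w_c(r_i)-w_c(r_k)\rangle<-\gamma\,|x_i-x_k|\,|w_c(r_i)-w_c(r_k)|.$$
> 4. The *inconsistency score* is $\mathrm{IS}_i=-1$ if under every test in $\mathcal C$ some peer objects to $i$. Otherwise $\mathrm{IS}_i=0$.
> 5. Pay $M_i=\mathrm{PS}_i+\mathrm{IS}_i$.

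The prediction score determines $y_i$. The inconsistency score then determines $x_i$, by keeping the report on the graph of $t$.

*Proof of Theorem 3.1.* Let the peers be truthful, and let agent $i$ have signal $s$ and report $(x,y)$.

**Reports on the graph are never penalized:** In case (a), $t$ is continuous and injective, so it is strictly monotone. It is increasing, because $\operatorname{Cov}(s_i,t(s_i))=\operatorname{Cov}(s_i,s_j)\ge0$ for conditionally i.i.d. signals. Hence nobody objects under test 1 when $y=t(x)$.

In case (b), inequality (1) holds for $e=t$. In case (c), it holds for $e(u)=u-t(u)=\mathbb E[z_i\mid s_i=u]$, with the prior in the role of $N$. In both cases some positive multiple $W$ of $\Sigma^{-1}$ has its eigenvalues in $[\frac2{L+1},\frac{2L}{L+1}]$, so $\|W-I\|\le\gamma$. Therefore $a^\top Wb\ge0$ implies $\langle a,b\rangle\ge-\gamma|a||b|$. When $y=t(x)$, nobody objects under test 1 in case (b), or under test 2 in case (c).

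**Reports off the graph are sometimes penalized:** Suppose $y\ne t(x)$, and fix $c\in\mathcal C$. The vector $\Delta=w_c(x,y)-w_c(x,t(x))$ is nonzero. For a peer with signal $x+\eta\Delta$, the two vectors in Step 3 are $-\eta\Delta$ and $\Delta+o(1)$ as $\eta\downarrow0$. The cosine of their angle tends to $-1<-\gamma$. So a nonempty open set of signals leads to an objection under test $c$. There are at least $|\mathcal C|$ peers, and their signals have a positive joint density given $s_i=s$. The penalty therefore has positive probability.

**Strictly truthful:** The expected prediction score is $-|y-t(s)|^2$ plus a constant. The truthful report maximizes both expected scores. Any report that does so has $y=t(s)$ and $y=t(x)$, and then $x=s$ by injectivity. ∎

## 4 The Point Evaluation Mechanism

The angle test becomes empty as $L\to\infty$. We now remove the bound $L$ for Gaussian noise, by a method that applies to exponential families in general.

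Fix a family of densities
$$p_\theta(u)=h(u)\exp\bigl(\theta\cdot T(u)-A(\theta)\bigr),\qquad u\in\Omega,$$
where $h$ is positive and continuous and $T:\Omega\to\mathbb R^D$ is continuously differentiable. Let $k$ be an integer for which
$$T_k(v_1,\dots,v_k)=T(v_1)+\dots+T(v_k)$$
has a surjective differential at some point. If $\Omega$ is connected and no nonzero linear functional of $T$ is constant, then the ranges of the maps $DT(u)$ span $\mathbb R^D$, so $k=D$ works.

**Theorem 4.1.** *For $n\ge k+3$, Algorithm 2 is strictly truthful on the class of all regular models in which $\theta$ is drawn from some prior and the signals are i.i.d. from $p_\theta$.*

**Corollary 4.2.** *For $n\ge d+4$, one two-point mechanism is strictly truthful for all additive models with Gaussian noise, with any positive definite covariance and any finite-variance prior that is not confined to a hyperplane.*

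The algorithm uses some objects that depend only on the family.

- Near a point where its differential is surjective, $T_k$ is a projection in suitable $C^1$ coordinates. Let $O\subset\Omega^k$ be a small box in those coordinates. The image under $T_k$ of the measure $\prod_l h(v_l)\,dv$ on $O$ has a bounded density $\lambda$. Moreover $\lambda\ge\lambda_0>0$ on some ball with center $a$ and radius $2\eta$.
- For $x\in\Omega$, let $B_x$ be the largest closed ball around $x$, with radius $\varrho_x\in\{1,\frac12,\frac14,\dots\}$, that lies in $\Omega$ and on which $|T-T(x)|\le\eta/2$ and $h\ge h(x)/2$.

> **Algorithm 2** The point evaluation mechanism
>
> 1. Collect $r_i=(x_i,y_i)$. For agent $i$, fix two peers $j,j'$ and $k$ further peers. Write $x=x_i$, $u=x_j$, $u'=x_{j'}$, and let $v\in\Omega^k$ list the signal reports of the further peers.
> 2. Let $\Delta=T(u)+T(u')-2T(x)$. If $u,u'\in B_x$, $v\in O$ and $|T_k(v)+\Delta-a|<\eta$, put
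> $$\omega=\frac{\lambda_0}{\lambda(T_k(v))}\cdot\frac{h(x)^2}{4h(u)h(u')}.$$
> Otherwise put $\omega=0$.
> 3. Put $V=(|u-x|/\varrho_x)^d$ and $E=\min\{1,|y_j-y_i|\}$. Define $V'$ and $E'$ in the same way from peer $j'$.
> 4. Put $\mathrm{PS}_i=-|y_i-x_j|^2$ and
> $$\mathrm{IS}_i=\begin{cases}-\omega\,\bigl(E+(E'-E)/V^2\bigr)&\text{if }V'<V,\\ -\omega E&\text{otherwise.}\end{cases}$$
> 5. Pay $M_i=\mathrm{PS}_i+\mathrm{IS}_i$.

We would like to charge the agent $\min\{1,|t(x)-y_i|\}$, but no peer has the signal $x$. The weight $\omega$ makes the signals of $j$ and $j'$ behave like uniform points near $x$, whatever $\theta$ is. Step 4 then extrapolates from these two points to $x$ without bias. The next two lemmas justify these steps. In both, $U$ and $U'$ are independent and uniform on $B_x$.

**Lemma 4.3.** *For all $x$ and $\theta$ there is $c_\theta(x)\in(0,1]$ such that, if $u,u',v_1,\dots,v_k$ are i.i.d. from $p_\theta$, then for every measurable $F\ge0$,*
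$$\mathbb E[\omega F(u,u')]=c_\theta(x)\,\mathbb E[F(U,U')].$$

*Proof.* Fix $u,u'\in B_x$, so that $|\Delta|\le\eta$. Any $b$ with $|b+\Delta-a|<\eta$ has $|b-a|<2\eta$, and hence $\lambda(b)\ge\lambda_0$. In particular $0\le\omega\le1$.

Now integrate over $v$, substituting $b=T_k(v)$. The factors $\lambda(b)$, $h(u)$ and $h(u')$ cancel, leaving
$$p_\theta(u)p_\theta(u')\int\omega\prod_{l}p_\theta(v_l)\,dv=\frac{\lambda_0h(x)^2}{4}\,e^{2\theta\cdot T(x)-(k+2)A(\theta)}\int_{|b+\Delta-a|<\eta}e^{\theta\cdot(b+\Delta)}\,db.$$
After translating $b$ by $\Delta$, the right side is a positive number that does not depend on $(u,u')$. So the weighted law of $(u,u')$ is uniform on $B_x\times B_x$. Its total mass is $c_\theta(x)=\mathbb E[\omega]\le1$. ∎

**Lemma 4.4.** *Let $\psi:B_x\to\mathbb R$ be $K$-Lipschitz. Define $V,V'$ from $U,U'$ as in Step 3, and let*
$$Z=\mathbf 1[V'<V]\,\frac{\psi(U')-\psi(U)}{V^2}.$$
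*Then $\mathbb E|Z|\le2dK$ and $\mathbb E[\psi(U)+Z]=\psi(x)$.*

*Proof.* The variables $V$ and $V'$ are independent and uniform on $[0,1]$. If $V'<V$ then $|U-U'|\le2V^{1/d}$. Hence
$$\mathbb E|Z|\le2K\int_0^1 b\cdot b^{1/d-2}\,db=2dK.$$
Let $\Psi(b)=\mathbb E[\psi(U)\mid V=b]$, which is continuous with $\Psi(0)=\psi(x)$. Its running average $m(b)=\frac1b\int_0^b\Psi$ satisfies $m'(b)=(\Psi(b)-m(b))/b$. Conditioning on $V=b$ gives
$$\mathbb E[Z]=\int_0^1\frac{m(b)-\Psi(b)}{b}\,db=m(0^+)-m(1)=\psi(x)-\mathbb E[\psi(U)].\qquad∎$$

*Proof of Theorem 4.1.* Let the peers be truthful, and let agent $i$ have signal $s$ and report $(x,y)$.

**Inconsistency score:** Put $\psi(u)=\min\{1,|t(u)-y|\}$, so that $E=\psi(u)$ and $E'=\psi(u')$. Let $K_x$ be the Lipschitz constant of $t$ on $B_x$. By the two lemmas, for every $\theta$,
$$\mathbb E\bigl[\,|\mathrm{IS}_i|\ \big|\ \theta\bigr]\le1+2dK_x,\qquad \mathbb E[\mathrm{IS}_i\mid\theta]=-c_\theta(x)\min\{1,|t(x)-y|\}. \tag{2}$$
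The first bound does not depend on $\theta$, so we may average over the agent's posterior.

**Strictly truthful:** Up to an additive constant, her expected payment is
$$-|y-t(s)|^2-\mathbb E[c_\theta(x)\mid s_i=s]\cdot\min\{1,|t(x)-y|\}.$$
The coefficient $\mathbb E[c_\theta(x)\mid s_i=s]$ is positive. So the expression is at most zero, with equality exactly when $y=t(s)=t(x)$. By injectivity this means $(x,y)=(s,t(s))$. ∎

*Proof of Corollary 4.2.* The nondegenerate Gaussians form an exponential family in which $T$ lists the monomials of degree one and two. Take affinely independent points $v_1,\dots,v_{d+1}$. A functional that annihilates the range of $DT_{d+1}(v)$ corresponds to a quadratic polynomial, without constant term, whose gradient vanishes at all these points. That gradient is affine, so it vanishes everywhere, and the functional is zero. Thus $k=d+1$ works. Regularity follows from Proposition 2.3. ∎

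### 4.1 Informed Truthfulness

A strategy is *oblivious* if it ignores the signal. In [6], a strictly truthful mechanism counts as *informed truthful* if truth-telling maximizes the total expected payment and no oblivious equilibrium exists. We consider profiles whose reports have finite variance and whose expected payments are finite. The three groups and the fine for ties below are taken from [6].

**Proposition 4.5.** *If each agent reports one more real number, there is an informed truthful mechanism for the models of Theorem 3.1 when $n\ge6$, and for the models of Corollary 4.2 when $n\ge3d+9$.*

*Proof.* Arrange the agents in a cycle of three groups, each of size at least $2$ in the first case and at least $d+3$ in the second. Score each agent by the relevant algorithm, using peers from the next group only.

Agent $i$ also reports $\xi_i$, whose truthful value is the first coordinate of $t(s_i)$. Let $X$ be the first coordinate of the signal reported by the first member of the next group, and subtract $(\xi_i-X)^2$ from her score. Pay her this score, minus the next group's total score divided by the size of her own group. Finally, fine her $1$ if all members of her group report the same $\xi$.

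**Strictly truthful:** The next group's scores do not depend on her report. It remains to check that a truthful agent is almost never fined, which holds if the first coordinate of $t$ has null level sets. For $d=1$ this follows from injectivity. Otherwise that coordinate is analytic by Proposition 2.3, and it is nonconstant by invariance of domain.

**Maximum welfare:** Truthful payments are integrable a priori. For Algorithm 2 this follows from (2) and $K_x=O(1+|x|^2)$. The payments sum to minus the total fine, and truth-telling incurs no fine.

**No oblivious equilibrium:** In an oblivious profile, the part of an agent's utility that depends on $\xi_i$ is $-(\xi_i-\mathbb EX)^2-\Pr[\text{fine}]$. Its supremum is zero, since she can choose $\xi_i$ near $\mathbb EX$ while avoiding the atoms of a group mate's report. So in equilibrium every member of the group reports $\mathbb EX$ and is never fined, a contradiction. ∎

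## 5 Impossibility Results

Theorem 3.1 allows arbitrary noise when the prior is a standard Gaussian, and an arbitrary prior when the noise is. We now show that small changes to both leave no strictly truthful two-point mechanism. All models in this section are regular and have a smooth posterior mean.

Say that a mechanism *has a free shift* at a model $P_0$ if, for each agent $i$, there is $c\ge1$ such that reporting $(s-ce_1,t(s))$ is a best response to truthful peers for almost every signal $s$. Truth-telling is then not a strict equilibrium, even ex ante.

Let $G_\varepsilon$ be the law of a standard Gaussian vector whose second coordinate is rounded to the nearest multiple of $\varepsilon$.

**Theorem 5.1.** *Let $d\ge2$, $n\ge2$ and $\varepsilon>0$. Consider the regular additive models with prior $G_\varepsilon$ whose noise has a smooth density within total variation distance $\varepsilon$ of $\varphi_d$. Every two-point mechanism that is weakly truthful on this class has a free shift at the model $P_0$ with noise $\varphi_d$.*

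The prior $G_\varepsilon$ has no density. The next theorem removes this feature, at the cost of a restriction on payments. Call a mechanism *polynomially bounded* if, for each $i$ and each fixed $r_i$, the quantity $|M_i(r_i,r_{-i})|$ is at most a polynomial in $|r_{-i}|$. Algorithm 1 has this property. Algorithm 2 and the disagreement mechanism of [6] do not.

**Theorem 5.2.** *Let $d\ge2$, $n\ge2$ and $\varepsilon>0$. Consider the regular additive models whose prior and noise both have smooth positive densities within total variation distance $\varepsilon$ of $\varphi_d$. Every polynomially bounded two-point mechanism that is weakly truthful on this class has a free shift at some model of the class.*

The impossibility proof in [6] finds two signals, under two priors, that give the same belief about the peers' signals. Reported posterior means normally tell these priors apart. We confine the difference between two posterior mean functions to thin slabs, which peers rarely hit. The second dimension lets us do this by a shear, so injectivity is preserved. Theorem 5.2 is proved in Appendix A.

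*Proof of Theorem 5.1.* Let $t_0$ be the posterior mean of $P_0$. It is smooth and injective by Proposition 2.3.

**The perturbed models:** Let $I$ be a closed interval of positive length $|I|$, with rational endpoints and disjoint from $\frac\varepsilon2\mathbb Z$. The sets $I+\varepsilon\mathbb Z$ and $-I+\varepsilon\mathbb Z$ are disjoint. Let $J$ be the $|I|$-neighborhood of their union. Choose smooth $\varepsilon$-periodic functions $b$ and $\chi$ on $\mathbb R$ such that:

- $b$ is odd and equals $1$ on $I$;
- $\chi$ is even, takes values in $[0,1]$, vanishes on the support of $b$, and equals $1$ outside $J$.

Define the shear $S(u)=u+b(u_2)e_1$, where $u_2$ is the second coordinate of $u$. For rational $\eta>0$, let $P_{I,\eta}$ have prior $G_\varepsilon$ and noise density
$$f(z)\propto(\chi(z_2)+\eta)\,\varphi_d(S(z)).$$
This density is smooth, positive and even, so its mean is zero. It is within $\varepsilon$ of $\varphi_d$ once $|I|$ and $\eta$ are small.

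Because $\mu_2\in\varepsilon\mathbb Z$, periodicity gives
$$f(u-\mu)\propto(\chi(u_2)+\eta)\,\varphi_d(S(u)-\mu). \tag{3}$$
The first factor cancels in Bayes' rule. So the posterior of $\mu$ at $u$ under $P_{I,\eta}$ equals its posterior at $S(u)$ under $P_0$. The posterior mean is $t_0\circ S$, which is smooth, injective and independent of $\eta$. In particular $P_{I,\eta}$ is regular.

**The incentive constraint:** Fix an agent $i$. We have used countably many models. Hence for almost every $x$, the conditions of weak truthfulness hold at $x$ in every $P_{I,\eta}$ of the class, and at $s=x+e_1$ in $P_0$. Fix such an $x$ with $x_2\notin\frac\varepsilon2\mathbb Z$, and take a short interval $I\ni x_2$. Then $S(x)=s$, so the truthful report at $x$ in $P_{I,\eta}$ is $(x,t_0(s))$. Put
$$\Delta(r_{-i})=M_i\bigl((x,t_0(s)),r_{-i}\bigr)-M_i\bigl((s,t_0(s)),r_{-i}\bigr).$$
Let $q$ be the density of the peers' signals $(u^j)_{j\ne i}$ given $s_i=s$ in $P_0$. By (3), weak truthfulness at $x$ in $P_{I,\eta}$ gives
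$$\int\Delta\Bigl(\bigl(u^j,t_0(Su^j)\bigr)_{j}\Bigr)\ q\bigl((Su^j)_j\bigr)\prod_{j\ne i}\bigl(\chi(u^j_2)+\eta\bigr)\,du\ \ge0,$$
and this integral converges absolutely.

**Two limits:** Only the product depends on $\eta$, and it decreases as $\eta\downarrow0$. By dominated convergence we may set $\eta=0$. Wherever the product is then nonzero, $Su^j=u^j$ for every $j$. Thus
$$\int\Delta\Bigl(\bigl(u^j,t_0(u^j)\bigr)_j\Bigr)\,q(u)\prod_{j\ne i}\chi(u^j_2)\,du\ \ge0.$$
Now shrink $I$ to the point $x_2$, so that $\chi\to1$ almost everywhere. Expected payments at $s$ in $P_0$ converge absolutely, so dominated convergence applies again and yields
$$U_i\bigl((s-e_1,t_0(s))\mid P_0,s\bigr)\ge U_i\bigl((s,t_0(s))\mid P_0,s\bigr).$$
The right side is the maximum, so this is a free shift with $c=1$. ∎

## 6 Linear Regression

Agent $i$ now has a public feature vector $\phi_i\in\mathbb R^{d+1}$ and observes $s_i=\phi_i\cdot\beta+z_i$, with independent noise $z_i\sim\mathcal N(0,\tau^2)$. Each agent has her own function
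$$m_i(u)=\mathbb E[\phi_i\cdot\beta\mid s_i=u].$$
To apply the angle test we add one hypothetical question, so that two agents report a point on each graph. Indices are taken modulo $n$.

**Theorem 6.1.** *Suppose each $\phi_i$ is nonzero and lies in the span of the others, as happens for $n\ge d+2$ vectors in general position. There is a mechanism with truthful report $(s_i,m_i(s_i),m_{i+1}(s_i))$ that is strictly truthful for every $\tau>0$ and every finite-variance prior on $\beta$ that is not confined to a hyperplane.*

*Proof.* Write $\phi_i=\sum_{j\ne i}c_{ij}\phi_j$. Given reports $(x_i,y_i,y_i')$, pay
$$-\Bigl(y_i-\sum_{j\ne i}c_{ij}x_j\Bigr)^2-\mathbf 1\bigl[(x_i-x_{i-1})(y_i-y'_{i-1})<0\bigr]-\mathbf 1\bigl[(x_i-x_{i+1})(y'_i-y_{i+1})<0\bigr].$$
Each $m_i$ is continuous and strictly increasing by Proposition 2.3. Against truthful peers, the expectation of the first term is largest exactly when $y_i=m_i(s_i)$. By the proof of Theorem 3.1 with $\gamma=0$, the second term vanishes almost surely exactly when $y_i=m_i(x_i)$. Likewise the third does so exactly when $y_i'=m_{i+1}(x_i)$. The truthful report is the only one meeting all three conditions. ∎

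## 7 Future Work

The payments in Algorithm 2 are singular, and we have bounded only their first moment. We do not know whether Corollary 4.2 holds with polynomially bounded payments for any number of agents when $d\ge2$. We also do not know whether the bound $L$ can be removed for a Gaussian prior with arbitrary noise, or whether Theorem 6.1 needs its hypothetical question. Finally, our lower bounds concern two-point mechanisms only. It would be useful to know whether finitely many further posterior moments can overcome them.

## A Proof of Theorem 5.2

We put narrow periodic spikes into both the prior and the noise. They have almost no mass, but they dominate the posterior at signals where the two sets of spikes line up. In this appendix, subscripts on $u$ and $x$ denote coordinates.

**The base model.** Choose a positive, even Schwartz density $\rho$ on $\mathbb R$, within $\varepsilon/2$ of $\varphi$, whose Fourier transform is supported in some interval $[-B,B]$. To obtain one, take the square of the Fourier transform of a smooth even bump, normalize it to a density, rescale it to be narrow, and convolve it with $\varphi$.

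Let $P_0$ have prior and noise both equal to
$$f_0(u)=\rho(u_2)\prod_{l\ne2}\varphi(u_l).$$
By symmetry, its posterior mean is $u/2$.

Suppose $H$ is a Schwartz function with Fourier support inside $(-2\pi\ell,2\pi\ell)$, and $\Pi$ is a bounded function with period $1/\ell$ and mean $\overline\Pi$. By Poisson summation, $\sum_mH(w+m/\ell)$ is constant in $w$. Therefore
$$\int H\,\Pi=\overline\Pi\int H. \tag{4}$$
Multiplying $H$ by a polynomial does not enlarge its Fourier support.

**The spikes.** For an integer $\ell\ge\max\{2,B\}$, put $\delta=e^{-\ell}/\ell$. Choose a smooth even function $Z$ of period $1$, supported within $\delta$ of the integers, with
$$Z\ge-\delta,\qquad\int_0^1Z=0,\qquad\int_0^1Z^2=2\ell.$$
For this, let $\kappa_\eta$ be a fixed smooth even density on $[-1,1]$ rescaled to $[-\eta,\eta]$, and periodize $(\kappa_\eta-\kappa_\delta)\,\delta/\max\kappa_\delta$. As $\eta$ decreases from $\delta$ to $0$, the last integral runs continuously from $0$ to $\infty$.

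The positive and negative parts of $Z$ each have integral at most $\delta$ over a period. Put
$$\zeta(w)=Z(\ell w),\qquad R(o)=\int_0^1Z(b)\,Z(\ell o-b)\,db.$$
Then $R$ is smooth, $R(0)=2\ell$, and $R\ge-2\delta^2\ge-\delta$. Also $R(o)=0$ unless $\ell o$ is within $2\delta$ of an integer.

**The perturbed models.** For $c\in[1,2]$ and $v\in\mathbb R$, put $\alpha(a)=\exp(ca-a^2/\ell)$, which is at most $e^\ell$. Let $P_{\ell,c,v}$ have prior density $g$ and noise density $f$, where
$$g(u)=f_0(u)\bigl(1+\alpha(u_1)\zeta(u_2)\bigr),\qquad f(u)=f_0(u)\bigl(1+\zeta(u_2-v)\bigr).$$
Both are smooth and positive. By (4), both integrate to one, and $f$ has the same polynomial moments as $f_0$. Applying (4) to $|\zeta|$ and using $\int\varphi\alpha\le e^2$, both are within $2e^2\delta$ of $f_0$ in $L^1$.

Fix a signal $x$. Put $o=x_2-v$ and $H(w)=\rho(w)\rho(x_2-w)$. The posterior density of $(\mu_1,\mu_2)=(a,w)$ is proportional to
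$$e^{-a^2+x_1a}\,H(w)\,\bigl(1+\alpha(a)\zeta(w)\bigr)\bigl(1+\zeta(o-w)\bigr).$$
The other coordinates are independent of these and have the same posterior as in $P_0$. For fixed $a$, the product of the last two factors is periodic in $w$ with mean $1+R(o)\alpha(a)$. Since $H$ has Fourier support in $[-2B,2B]$, equation (4) gives two facts.

1. The posterior density of $\mu_1$ is proportional to $e^{-a^2+x_1a}\bigl(1+R(o)\alpha(a)\bigr)$.
2. Given $\mu_1$, the posterior moments of $\mu_2$ are the same as in $P_0$. So is its characteristic function on $[-\ell,\ell]$.

Thus $t(x)$ agrees with $x/2$ except in the first coordinate, and $t(x)=x/2$ whenever $R(x_2-v)=0$. By fact 1, the first coordinate is smooth, and its derivative in $x_1$ is a positive variance. So $t$ is injective, and $P_{\ell,c,v}$ belongs to the class for all large $\ell$, uniformly in $c$ and $v$.

We also have $|t(x)|\le|x|+2$. Indeed, if $R(o)\ge0$, the density in fact 1 is a mixture of Gaussians with means $x_1/2$ and $(x_1+c)/(2+2/\ell)$. If $R(o)<0$, it is $\mathcal N(x_1/2,1/2)$ reweighted by a function with values in $[\frac12,1]$.

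**Lemma A.1.** *Fix a signal $x$ and a report $r$. Suppose that $c_\ell\to c$ and that $R(x_2-v_\ell)\ge\ell$ for each $\ell$. For a polynomially bounded mechanism,*
$$U_i(r\mid P_{\ell,c_\ell,v_\ell},x)\longrightarrow U_i(r\mid P_0,x+ce_1).$$

*Proof.* Divide the expression in fact 1 by $R(o)$. It converges to $e^{-a^2+(x_1+c)a}$ and is dominated by $e^{-a^2+x_1a}(1+e^{2|a|})$. By fact 2 and Lévy's continuity theorem, the posterior of $\mu$ converges weakly to its posterior at $x+ce_1$ in $P_0$. Each of its moments stays bounded.

Replacing the peers' noise density $f$ by $f_0$ changes the law of their signals by $O(n\delta)$ in total variation. After this replacement their joint density converges pointwise, because $f_0$ is bounded and continuous. By Scheffé's lemma, the law of the peers' signals converges in total variation.

The two posterior mean functions agree except on the slabs $\{u:R(u_2-v_\ell)\ne0\}$. Under $P_0$, given any $\mu$, a peer lands in these slabs with probability at most $4\delta$, by (4). So the law $Q_\ell$ of the peers' reports also converges in total variation, to the corresponding law $Q$ under $P_0$.

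Each moment of $Q_\ell$ is bounded in $\ell$, since $|t(u)|\le|u|+2$. By the Cauchy–Schwarz inequality,
$$\Bigl|\int M_i(r,\cdot)\,d(Q_\ell-Q)\Bigr|^2\le\|Q_\ell-Q\|_1\int M_i(r,\cdot)^2\,d(Q_\ell+Q)\longrightarrow0.\qquad∎$$

*Proof of Theorem 5.2.* Fix $i$. For $P=P_{\ell,c,v}$ with $\ell$ large, and $y=t(x)$, weak truthfulness gives
$$U_i\bigl((x,y)\mid P,x\bigr)\ge U_i\bigl((2y,y)\mid P,x\bigr) \tag{5}$$
for almost every $x$. Both sides are jointly measurable in $(x,c,v)$.

Substitute $v=x_2-o$. The set $\{o:R(o)\ge\ell\}$ contains a neighborhood of $0$. By Fubini's theorem, it contains a point $o_\ell$ for which (5) holds for almost every $(x,c)$. So for almost every $x$ and all large $\ell$, the set $N_\ell$ of values $c$ at which (5) fails is null. Fix such an $x$.

Let $Y_\ell(c)$ be the first coordinate of $t(x)$ in the model $P_{\ell,c,x_2-o_\ell}$. By fact 1, $Y_\ell$ is smooth and converges to $(x_1+c)/2$ uniformly on $[1,2]$. Smooth maps preserve null sets, so $\bigcup_\ell Y_\ell(N_\ell)$ is null.

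Take any $c\in(1,2)$ for which $(x_1+c)/2$ lies outside this union. For large $\ell$, the intermediate value theorem gives $c_\ell$ with $Y_\ell(c_\ell)=(x_1+c)/2$. Then $c_\ell\notin N_\ell$ and $c_\ell\to c$.

Put $s=x+ce_1$. Along this sequence $y=s/2$ exactly, so the two reports in (5) do not depend on $\ell$. Lemma A.1 yields
$$U_i\bigl((s-ce_1,s/2)\mid P_0,s\bigr)\ge U_i\bigl((s,s/2)\mid P_0,s\bigr).$$
This holds for almost every $(x,c)$. By Fubini's theorem again, there is $c\in(1,2)$ for which it holds for almost every $s$. The report on the right is truthful, so the mechanism has a free shift at $P_0$. ∎
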